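# An eigenvector proof of local (optimal) frequency regulation in power grids with voltage dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Trip, Bürger and De Persis that distributed internal-model controllers restore the nominal frequency of a lossless flux-decay power network under constant and sinusoidal demand. The hypotheses are theirs: a feasible operating point that meets an angle and voltage condition, a connected communication graph, observable internal models of the demand, and an initial state near the desired steady state. Their storage functions and invariance arguments are replaced by linearization and one lemma of linear algebra, which serves all three of their controllers. The proof also shows that convergence is exponential. If the initial line angles are differences of nodal angles, the limit is the prescribed operating point, even when the network has cycles.

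## 1. Introduction

The frequency of a power grid stays at its nominal value only while generation matches demand. A secondary controller has to restore this balance without measuring the demand, and should preferably divide the effort among the generators at least cost.

Trip, Bürger and De Persis [1] proved that distributed internal-model controllers do so, locally, for a nonlinear lossless network with dynamic voltages. Their Theorem 2 concerns constant demand. Their Theorem 3 adds those sinusoidal demands that can be served optimally. Their Corollary 2 allows further sinusoids that differ from node to node, in which case the frequency is still regulated but the cost need not be minimal. The aim of this paper is to prove all three statements, under their original hypotheses, by a simpler argument.

*Literature review.* The proof in [1] follows the incremental passivity approach of [2], [3]. The network is split into two subsystems, each with its own storage function, and a third storage function is added for the controller. A compact invariant level set is then found, and the motions allowed by LaSalle's principle are determined for each controller in turn.

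For constant voltages and constant demand, the energy argument is streamlined in port-Hamiltonian form in [4], and exponential convergence is obtained in [5] by constructing a strict Lyapunov function. A proof for distributed integral control under time-scale separation is given in [6]. Wider classes of demand are treated in [7] with different controllers. We know of no simpler proof of the full statement than the one in [1].

Linearization, which is the route taken here, has been used for related models. It is applied in [8] to distributed integral control of first-order inverters with fixed voltages. Closest to our method is [9], where the eigenvectors of the uncontrolled flux-decay model are examined with Hermitian forms. A local integral term is added to that model in [10]. These three works do not treat sinusoidal internal models.

The tools we combine are known. The eigenvector identity for dissipative Hamiltonian matrices can be found in [11], the use of observability is that of the Hautus test [12], and estimating the velocity of a solution is Krasovskii's idea [13]. From [1] we keep the Schur complement, the summation of the power balance over the nodes, and the factorization of the vector field, which appears for the open loop in its Remark 4.

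*Main contribution.* We reduce the theorem to one statement about a constant matrix, Lemma 1 below. This has the following advantages.

(i) No energy function, passivity theorem or invariance principle is needed. The analysis of nonlinear motions on an invariant set becomes four linear equations for a single vector.

(ii) One computation covers the three controllers, and it does not separate zero from nonzero frequencies. It both excludes undamped oscillations and determines the equilibria.

(iii) The conclusion is stronger. Convergence is exponential, and the limiting angles and voltages are the prescribed ones whenever the initial line angles come from nodal angles. In [1] this limit is left unidentified.

Section 2 recalls the network model, and Section 3 the demand, the controllers and the hypotheses. Section 4 contains the lemma and Section 5 the theorem. Section 6 concludes.

## 2. System model

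The grid is a connected graph with $n$ nodes, $m$ lines and incidence matrix $D\in\mathbb R^{n\times m}$. We write $\mathbf 1$ for the vector of ones, so that $\mathbf 1^TD=0$. Further, $|D|$ is the entrywise absolute value of $D$, $\mathcal R(\cdot)$ denotes the range, and $^*$ the conjugate transpose.

The line angles $\eta\in\mathbb R^m$, frequency deviations $\omega\in\mathbb R^n$ and voltages $V\in\mathbb R^n$ obey

$$
\begin{aligned}
\dot\eta&=D^T\omega,\\
M\dot\omega&=u-D\Gamma(V)\sin(\eta)-A\omega-P^l,\\
T\dot V&=-E(\eta)V+\overline E_{fd}.
\end{aligned}\tag{1}
$$

Here $u$ is the generation, $P^l$ the demand and $\overline E_{fd}$ a constant excitation. The matrices $M,A,T$ are diagonal and positive definite.

Line $k=\{i,j\}$ has susceptance $B_{ij}>0$. The matrix $\Gamma(V)$ is diagonal with $\Gamma_{kk}=B_{ij}V_iV_j$. The matrix $E(\eta)$ has a constant diagonal, entries $E_{ij}=E_{ji}=-B_{ij}\cos\eta_k$ on the lines, and zeros elsewhere.

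**Remark 1.** In the grid, $\eta=D^T\delta$ for nodal angles $\delta$, so $\eta\in\mathcal R(D^T)$. System (1) and the argument of [1] also make sense for other $\eta\in\mathbb R^m$. We therefore cover those initial conditions as well.

## 3. Minimizing generation costs with internal model controllers

Generation costs $C(u)=\frac12u^TQu$, where $Q=\operatorname{diag}(q_1,\dots,q_n)>0$. The demand at node $i$ is

$$
P^l_i=P^c_i+q_i^{-1}R_2\sigma_2+R_{3i}\sigma_{3i},\qquad
\dot\sigma_2=S_2\sigma_2,\qquad \dot\sigma_{3i}=S_{3i}\sigma_{3i},
\tag{2}
$$

with $P^c$ constant and $R_2,R_{3i}$ row vectors. Let $L$ be the Laplacian of an undirected communication graph. The controllers of [1] are

$$
\begin{aligned}
\dot\theta_1&=-L\theta_1-Q^{-1}\omega,\\
\dot\theta_{2i}&=S_2\theta_{2i}-q_i^{-1}R_2^T\omega_i,\\
\dot\theta_{3i}&=S_{3i}\theta_{3i}-R_{3i}^T\omega_i,\\
u_i&=q_i^{-1}\theta_{1i}+q_i^{-1}R_2\theta_{2i}+R_{3i}\theta_{3i}.
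\end{aligned}\tag{3}
$$

This is the setting of [1, Corollary 2]. Deleting the blocks with index 3 gives that of [1, Theorem 3], and deleting those with index 2 as well gives that of [1, Theorem 2]. Throughout the paper these blocks may be absent.

**Assumption 1.** The communication graph is connected. The matrices $S_2$ and $S_{3i}$ are skew-symmetric and nonsingular, and each pair $\big((R_2\;\;R_{3i}),\operatorname{blockdiag}(S_2,S_{3i})\big)$ is observable.

The desired controller trajectory $\overline\theta(t)$ is

$$
\overline\theta_1=\mathbf 1\,\frac{\mathbf 1^TP^c}{\mathbf 1^TQ^{-1}\mathbf 1},\qquad
\overline\theta_{2i}=\sigma_2,\qquad \overline\theta_{3i}=\sigma_{3i}.
$$

It solves (3) with $\omega=0$, and we call its output $\overline u(t)$. The net injection $\overline u-P^l=Q^{-1}\overline\theta_1-P^c$ is constant, and its entries sum to zero.

When the blocks with index 3 are absent, $\overline u(t)$ is the cheapest generation that balances the demand at time $t$. Indeed, $Q\overline u$ is then a multiple of $\mathbf 1$. Any $u$ with $\mathbf 1^Tu=\mathbf 1^TP^l$ therefore satisfies $(u-\overline u)^TQ\overline u=0$, whence

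$$
C(u)=C(\overline u)+C(u-\overline u)\ge C(\overline u).\tag{4}
$$

The remaining hypotheses of [1] say that the network can carry this injection and that the operating point meets an angle and voltage condition.

**Assumption 2.** There are $\overline\eta\in\mathcal R(D^T)\cap(-\frac\pi2,\frac\pi2)^m$ and $\overline V\in\mathbb R^n_{>0}$ such that

$$
D\Gamma(\overline V)\sin(\overline\eta)=\overline u-P^l,\qquad E(\overline\eta)\overline V=\overline E_{fd},\tag{5}
$$

and

$$
E(\overline\eta)-\operatorname{diag}(\overline V)^{-1}|D|\,\Gamma(\overline V)\operatorname{diag}\!\Big(\frac{\sin^2\overline\eta_k}{\cos\overline\eta_k}\Big)|D|^T\operatorname{diag}(\overline V)^{-1}>0.\tag{6}
$$

## 4. Modes of the closed-loop power network

We first subtract the desired trajectory, which removes the demand from the equations. We then determine the modes of the linearization that do not decay. Assumptions 1 and 2 are in force throughout the section.

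### 4.1. Error coordinates

Let $\xi=\theta_1-\overline\theta_1$, and let $\zeta$ stack the vectors $(\theta_{2i}-\sigma_2,\ \theta_{3i}-\sigma_{3i})$ for $i=1,\dots,n$. Let $S$ and $R$ be block diagonal, with $i$th blocks $\operatorname{blockdiag}(S_2,S_{3i})$ and $(q_i^{-1}R_2\;\;R_{3i})$ respectively. Then

$$
u-\overline u=Q^{-1}\xi+R\zeta .\tag{7}
$$

The matrix $S$ is skew-symmetric and nonsingular. The pair $(R,S)$ is observable, because each node has its own output and the factors $q_i^{-1}$ amount to a rescaling of the state that commutes with $S$.

Introduce the mismatches

$$
p=\Gamma(V)\sin(\eta)-\Gamma(\overline V)\sin(\overline\eta),\qquad r=E(\eta)V-\overline E_{fd},
$$

and put

$$
x=(\eta-\overline\eta,\ V-\overline V,\ M\omega,\ \xi,\ \zeta),\qquad \Phi(x)=(p,\ r,\ \omega,\ \xi,\ \zeta).
$$

By (5) and (7), we have $\Phi(0)=0$, and the closed loop (1)–(3) is the autonomous system

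$$
\dot x=f(x):=G\,\Phi(x),\qquad
G=\begin{pmatrix}
0&0&D^T&0&0\\
0&-T^{-1}&0&0&0\\
-D&0&-A&Q^{-1}&R\\
0&0&-Q^{-1}&-L&0\\
0&0&-R^T&0&S
\end{pmatrix}.\tag{8}
$$

For a line $k=\{i,j\}$ we have $\partial p_k/\partial V_i=B_{ij}V_j\sin\eta_k=\partial r_i/\partial\eta_k$. Hence $f'(0)=GH$, where

$$
H=\Phi'(0)=\operatorname{blockdiag}\left(\begin{pmatrix}K&N^T\\N&E(\overline\eta)\end{pmatrix},\,M^{-1},\,I,\,I\right),
$$

$$
K=\Gamma(\overline V)\operatorname{diag}(\cos\overline\eta_k),\qquad
N=\operatorname{diag}(\overline V)^{-1}|D|\,\Gamma(\overline V)\operatorname{diag}(\sin\overline\eta_k).
$$

Here $K>0$, and the matrix in (6) is the Schur complement $E(\overline\eta)-NK^{-1}N^T$. Thus $H$ is symmetric and positive definite.

### 4.2. Undamped modes

In the next lemma, $y$ is an arbitrary complex vector whose blocks are named after those of $\Phi$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. If $y=(p,r,\omega,\xi,\zeta)$ satisfies $Gy=\lambda H^{-1}y$ with $\operatorname{Re}\lambda\ge0$, then $y=(p,0,0,0,0)$ and $Dp=0$.*

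*Proof.* The symmetric part of $G$ is $-\operatorname{blockdiag}(0,T^{-1},A,L,0)$. Therefore

$$
0\le(\operatorname{Re}\lambda)\,y^*H^{-1}y=\operatorname{Re}(y^*Gy)=-r^*T^{-1}r-\omega^*A\omega-\xi^*L\xi ,\tag{9}
$$

which forces $r=0$, $\omega=0$ and $L\xi=0$. The equation $\lambda y=HGy$ now reduces to

$$
\lambda p=0,\qquad Dp=Q^{-1}\xi+R\zeta,\qquad \lambda\xi=0,\qquad \lambda\zeta=S\zeta .\tag{10}
$$

Multiplying the second equation by $\lambda$ gives $\lambda R\zeta=0$. Hence $RS^j(S\zeta)=\lambda^{j+1}R\zeta=0$ for all $j\ge0$. Observability yields $S\zeta=0$, and so $\zeta=0$.

Since the communication graph is connected, $\xi=\alpha\mathbf 1$ for a scalar $\alpha$. Summing the entries of the second equation in (10) gives $0=\alpha\,\mathbf 1^TQ^{-1}\mathbf 1$. Thus $\xi=0$, and then $Dp=0$. ∎

## 5. Frequency regulation in the presence of constant and time-varying power demand

We use two textbook facts [14, Theorem 4.6 and Corollary 4.3]. Recall that a matrix is Hurwitz if all its eigenvalues have negative real part.

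- *Lyapunov's equation.* If $F$ is Hurwitz, there are an inner product and a constant $c>0$ such that $\langle v,Fv\rangle\le-2c\|v\|^2$ for all $v$.
- *Lyapunov's indirect method.* An equilibrium of a $C^1$ vector field at which the Jacobian is Hurwitz is locally exponentially stable.

**Theorem 1.** *Consider system (1) with demand (2) and controllers (3), and let Assumptions 1 and 2 hold. Every solution that starts sufficiently close to $(\eta,\omega,V,\theta)=(\overline\eta,0,\overline V,\overline\theta(0))$ exists for all $t\ge0$ and satisfies*

$$
\omega\to0,\qquad \theta-\overline\theta\to0,\qquad u-\overline u\to0,\qquad(\eta,V)\to(\tilde\eta,\tilde V)
$$

*at an exponential rate, where the constant pair $(\tilde\eta,\tilde V)$ solves*

$$
D\Gamma(\tilde V)\sin(\tilde\eta)=\overline u-P^l,\qquad E(\tilde\eta)\tilde V=\overline E_{fd}.\tag{11}
$$

*If $\eta(0)\in\mathcal R(D^T)$, then $(\tilde\eta,\tilde V)=(\overline\eta,\overline V)$. If the blocks with index 3 are absent, then $\overline u(t)$ minimizes $C(u)$ subject to $\mathbf 1^Tu=\mathbf 1^TP^l(t)$ for every $t$.*

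*Proof.* The last claim is (4). By (7), it suffices for the others to study (8).

Let $\mathcal X$ be the subspace of vectors whose first block lies in $\mathcal R(D^T)$. It contains $\mathcal R(G)$, so $f$ and all its Jacobians take values in $\mathcal X$.

The restriction of $f'(0)=GH$ to $\mathcal X$ is Hurwitz. Indeed, suppose $GHz=\lambda z$, where $\operatorname{Re}\lambda\ge0$ and the first block of $z$ is $D^T\phi$ with $\phi\in\mathbb C^n$. Lemma 1 gives $Hz=(p,0,0,0,0)$ with $Dp=0$. Hence

$$
z^*Hz=\phi^*Dp=0,
$$

and so $z=0$.

If $\eta(0)\in\mathcal R(D^T)$, then $x(t)$ stays in $\mathcal X$, and the indirect method on $\mathcal X$ gives $x(t)\to0$ exponentially. This proves the theorem for the grid, where $\eta=D^T\delta$.

For the other initial conditions of Remark 1, we use that the velocity $\dot x$ still lies in $\mathcal X$. Take the inner product on $\mathcal X$ given by Lyapunov's equation and extend it to the whole state space. By continuity there is $\rho>0$ such that

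$$
\langle v,f'(x)v\rangle\le-c\|v\|^2\qquad\text{for all } v\in\mathcal X,\ \|x\|\le\rho .
$$

Since $\ddot x=f'(x)\dot x$, we have $\|\dot x(t)\|\le e^{-ct}\|f(x(0))\|$ for as long as $x$ stays in this ball. The distance travelled is therefore at most $\|f(x(0))\|/c$.

For $x(0)$ near zero, $\|x(0)\|+\|f(x(0))\|/c<\rho$. The solution then never leaves the ball, exists for all $t\ge0$, and converges exponentially to a point $\tilde x$ with $G\Phi(\tilde x)=0$. Lemma 1, applied with $\lambda=0$ and $y=\Phi(\tilde x)$, shows that $\omega$, $\xi$, $\zeta$, $Dp$ and $r$ vanish at $\tilde x$. By (5), the vanishing of the last two is (11). ∎

By (11), the limit $(\tilde\eta,0,\tilde V,\overline\theta(t))$ is itself a closed-loop solution. Along it $\omega=0$, $\theta=\overline\theta$, $u=\overline u$ and $r=0$, and $r$ is the quantity written $\nabla_VW_2$ in [1]. Theorem 1 therefore gives convergence to the invariant sets in Theorem 2, Theorem 3 and Corollary 2 of [1].

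**Remark 2.** The linear-quadratic costs $C(u)+b^Tu$ mentioned in [1] are covered too. For these, $Q^{-1}b$ is subtracted from the controller output. In (1) this has the same effect as replacing $P^c$ by $P^c+Q^{-1}b$, and Theorem 1 applies with that replacement.

**Remark 3.** The matrix $H$ is the Hessian, in the coordinates $x$, of the total storage function of [1], and (9) is the linearized form of its dissipation equality. Our proof uses this structure at a single point. The neighborhood it produces may consequently be smaller than a level set obtained from the energy argument. The statements in [1], like Theorem 1, assert only that some neighborhood exists. Since (8) does not involve $\sigma_2$ or $\sigma_{3i}$, neither the radius of our neighborhood nor the rate depends on the amplitudes and phases of the sinusoids.

## 6. Conclusions and future work

We have derived the three local regulation results of [1], under their original hypotheses, from one eigenvector computation. Dissipation removes the frequency deviation, the voltage mismatch and the disagreement among the integrators. Observability then removes the oscillator errors, and the total power balance removes the common integrator error. Exponential convergence follows from the same computation.

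The proof gives no explicit bound on the rate or on the region of attraction, and bounds in terms of the two graphs would be useful. Transmission losses and exciter dynamics are also left open, since in general they destroy the structure of $G$ and $H$ on which (9) depends.
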